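# Inverse LP with interval right-hand sides: a direct proof of NP-completeness

Claude

*Autonomous unpublished manuscript*

**Abstract** Given a linear program with rational data and interval right-hand sides, can the right-hand sides be selected so that the optimal value equals a prescribed number? By a theorem of Černý and Hladík (2015), this problem is NP-complete. We give a short proof directly from satisfiability. It uses one linear program, whose optimal value can be read off its constraints. The hardness argument needs no duality, convexity or matrix theory. The constraint and cost coefficients are $0$ and $\pm1$, and every admissible program has a finite optimum. We also prove membership in NP. Finally, a known transformation extends the result to the case when only the objective function contains intervals and the feasible set may be unbounded.

**Keywords** Inverse optimization · Interval linear programming · NP-completeness · Satisfiability

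## 1 Introduction

### 1.1 The inverse problem: definition

For $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$ and $c\in\mathbb R^n$, let

$$F(A,b,c)=\min\{c^Tx : Ax=b,\ x\ge 0\}, \tag{1}$$

with the value $\infty$ for an infeasible program and $-\infty$ for an unbounded one. An *interval vector* is a box $\mathbf b=\{b:\underline b\le b\le\overline b\}$. It is *rational* if $\underline b$ and $\overline b$ are. Its elements, which may be irrational, are called *scenarios*.

**Definition 1** An instance of *inverse LP with interval right-hand sides* consists of rational $A$, $\mathbf b$, $c$ and a rational number $f_0$, the *demand*. The question is whether $F(A,b,c)=f_0$ for some $b\in\mathbf b$.

*Remark 1* The formulation and terminology follow Černý and Hladík (2015); see also Mostafaee et al. (2016). Earlier, Ahmed and Guan (2005) proved NP-hardness of a similar problem, in which the cost vector is selected from a set that need not be a box.

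### 1.2 Motivation and earlier proofs

Černý and Hladík (2015, Theorem 1) reduce from solvability of the system

$$|Mx|\le e,\qquad e^T|x|\ge 1, \tag{2}$$

where $M$ is nonnegative and positive definite and $e$ is the all-one vector. They match (2) with a program in dual form, and they rescale a scenario to meet the demand exactly. Membership in NP is not discussed there.

Most of the work lies in the NP-completeness of (2), a theorem of Rohn (see Fiedler et al. 2006, Chap. 2). Its proof encodes the maximum cut problem in the norm $\|\cdot\|_{\infty,1}$ of a special positive definite matrix and then passes to the inverse matrix. Our aim is to avoid this chain altogether.

*Bibliographic remark.* A closely related task is to find the largest optimal value, or the largest finite one, over all right-hand sides. Its NP-hardness was shown by Gabrel et al. (2010) and Hladík (2018), respectively.

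Rada et al. (2026, Theorem 10) give a short reduction from the longest path problem for network flows with interval capacities. It uses the existence of an integral worst scenario, which they derive from convexity and polyhedral integrality. Some of its scenarios are infeasible.

In robust optimization, Guslitser (2002) reduces from Partition, with parameters ranging over a hyperplane section of a cube (see Poss et al. 2026, Sect. 1.2). One can obtain a box by moving the hyperplane into the constraints, but this again creates infeasible scenarios, and Partition gives only weak NP-hardness. Subramanyam et al. (2020) obtain strong NP-hardness from that of convex quadratic maximization over a cube.

## 2 Contribution of this note

We write down a linear program whose optimal value, at a zero-one scenario, counts the satisfied clauses of a formula. The demand is the total number of clauses. It is an obvious upper bound on the optimal value, so no rescaling is needed. The program already has the form (1), so no dualization is needed either.

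Only three classical facts are used in this note.

- **(F1)** Deciding satisfiability of a conjunction of nonempty clauses (SAT) is NP-complete (Cook 1971).
- **(F2)** A linear program has a finite optimal value if and only if its dual does, and then both values are attained and equal. In particular, a feasible point $x$ of (1) is optimal if and only if there is $y$ with $A^Ty\le c$ such that $(A^Ty)_j=c_j$ whenever $x_j>0$ (Schrijver 1986, Chap. 7).
- **(F3)** Solvability of a rational system of linear equations and non-strict inequalities is decidable in polynomial time (Khachiyan 1979).

The hardness part of Theorem 1 uses (F1) alone.

The devices we combine are familiar. Reading disjunction as a maximum and negation as $1-t$ is standard in fuzzy logic (Zadeh 1965). Piecewise linear encodings of SAT also occur in neural network verification (Katz et al. 2017). Guessing a complementarity pattern or a basis is the usual way to place such problems in NP (compare Chung 1989; Buchheim 2023).

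## 3 The negative result

**Theorem 1** *Given rational $A$, $\mathbf b$, $c$ and $f_0$, it is NP-complete to decide whether $F(A,b,c)=f_0$ for some $b\in\mathbf b$.*

*The problem remains NP-hard when all entries of $A$, $\underline b$, $\overline b$, $c$ lie in $\{0,\pm1\}$, the demand lies in $\{0,\dots,n\}$, and $F(A,b,c)$ is finite for every $b\in\mathbf b$. In particular, it is strongly NP-complete.*

*Proof* *Hardness.* Let $C_1,\dots,C_q$ be nonempty clauses in Boolean variables $v_1,\dots,v_p$. Regard each literal $\ell$ as a function on $[0,1]^p$: put $\ell(u)=u_i$ if $\ell=v_i$, and $\ell(u)=1-u_i$ if $\ell=\neg v_i$. For $\theta\in[0,1]^p$, take the program

$$
\begin{aligned}
\min\ z_1+\dots+z_q\quad\text{subject to}\quad & u=\theta,\\
& z_j-s_{j\ell}=\ell(u)\qquad (j=1,\dots,q;\ \ell\in C_j),\\
& u,z,s\ge 0,
\end{aligned}\tag{3}
$$

and the demand $f_0=q$. Each equation in the second line reads $z_j-s_{j\ell}-u_i=0$ or $z_j-s_{j\ell}+u_i=1$. Thus (3) has the form (1), with $p$ right-hand sides ranging over $[0,1]$ and the others fixed at $0$ or $1$. It is constructed in polynomial time, and its data are as claimed.

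The constraints on $z$ say exactly that $z_j\ge\ell(\theta)$ for all $\ell\in C_j$; nonnegativity of $z_j$ then follows. Hence the optimal value is the finite number

$$F(\theta)=\sum_{j=1}^q\ \max_{\ell\in C_j}\ \ell(\theta). \tag{4}$$

Each summand is at most $1$, so

$$F(\theta)=q\iff\text{every clause contains a literal }\ell\text{ with }\ell(\theta)=1. \tag{5}$$

A satisfying assignment $\theta\in\{0,1\}^p$ therefore meets the demand. Conversely, let $\theta\in[0,1]^p$ meet the demand, and round all its coordinates down. A literal with $\ell(\theta)=1$ depends on a coordinate that is already $0$ or $1$, so it keeps its value. By (5), the rounded vector is a satisfying assignment.

*Membership in NP.* Now take an arbitrary instance. A certificate is a set $J\subseteq\{1,\dots,n\}$ for which the linear system

$$
\begin{gathered}
\underline b\le Ax\le\overline b,\qquad x\ge0,\qquad c^Tx=f_0,\\
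A^Ty\le c,\qquad (A^Ty)_j=c_j\ \ (j\in J),\qquad x_j=0\ \ (j\notin J)
\end{gathered}\tag{6}
$$

in the unknowns $x,y$ is solvable. By (F3), this can be checked in polynomial time.

If $(x,y)$ solves (6), then $b:=Ax$ lies in $\mathbf b$, and $x$ is optimal for this $b$ by (F2). So $F(A,b,c)=f_0$. Conversely, suppose that $F(A,b,c)=f_0$ with $b\in\mathbf b$. Then an optimal $x$ and a vector $y$ from (F2) solve (6) for $J=\{j:x_j>0\}$. $\square$

*Example 1* For $(v_1\vee v_2)\wedge(\neg v_1\vee\neg v_2)$, formula (4) gives

$$F(\theta)=\max\{\theta_1,\theta_2\}+\max\{1-\theta_1,1-\theta_2\}=1+|\theta_1-\theta_2|.$$

The demand $2$ is met precisely at $(0,1)$ and $(1,0)$, the two satisfying assignments.

## 4 More bad news

We draw two consequences. Neither is needed for Theorem 1.

### 4.1 Case 1: the demand is to be met only approximately

**Corollary 1** *Under the restrictions of Theorem 1, it is NP-hard to decide whether $|F(A,b,c)-f_0|<1$ for some $b\in\mathbf b$. It is also NP-hard to compute $\max_{b\in\mathbf b}F(A,b,c)$.*

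*Proof* The function (4) is convex, so it attains its maximum over $[0,1]^p$ at a vertex. At a vertex it counts the satisfied clauses. The maximum is therefore $q$ if the formula is satisfiable, and at most $q-1$ otherwise. $\square$

*Remark 2* The second statement recovers the NP-hardness result of Gabrel et al. (2010).

### 4.2 Case 2: intervals occur only in the objective function

Černý and Hladík (2015, Sect. 4.2) show that this case is polynomially solvable when the feasible set is bounded, and they leave the general case open. It can be settled by combining Theorem 1 with duality and with an observation of Garajová et al. (2019, Theorem 8) on splitting equations into inequalities. We include their argument.

**Corollary 2** *Given rational $A$, $b$, $f_0$ and a rational interval vector $\mathbf c$, with no boundedness assumption on the feasible set, it is NP-complete to decide whether $F(A,b,c)=f_0$ for some $c\in\mathbf c$.*

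*Proof* *Hardness.* Let $(A,\mathbf b,c,f_0)$ be an instance from Definition 1. For $b',b''\in\mathbf b$, put

$$G(b',b'')=\min\{c^Tx: b'\le Ax\le b'',\ x\ge0\}.$$

Clearly $G(b,b)=F(A,b,c)$. Conversely, if $x$ is optimal for $(b',b'')$, then $b:=Ax$ lies in $\mathbf b$. The point $x$ stays optimal on the smaller feasible set of (1), so $G(b',b'')=F(A,b,c)$. Hence $G$ attains $f_0$ on $\mathbf b\times\mathbf b$ if and only if $F(A,\cdot,c)$ attains it on $\mathbf b$.

By (F2), $G(b',b'')=f_0$ if and only if the program

$$\min\ -(b')^Ty'+(b'')^Ty''\quad\text{subject to}\quad A^Ty'-A^Ty''+t=c,\quad y',y'',t\ge0 \tag{7}$$

has optimal value $-f_0$. This program has the form (1), its constraints are fixed, and its cost vector ranges over the box $(-\mathbf b)\times\mathbf b\times\{0\}^n$. This is the required reduction.

*Membership in NP.* For an instance $(A,b,\mathbf c,f_0)$, replace the first line of (6) by

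$$Ax=b,\qquad x\ge0,\qquad \underline c\le c\le\overline c,\qquad b^Ty=f_0.$$

For fixed $J$ the system is linear in $(x,y,c)$, and its second line gives $c^Tx=y^TAx=b^Ty$. By (F2), it is solvable for some $J$ exactly when the demand can be met. By (F3), $J$ can be checked in polynomial time. $\square$

*Remark 3* The feasible set of (7) is unbounded, since any nonnegative vector can be added to both $y'$ and $y''$. So Corollary 2 does not conflict with the polynomial case mentioned above.

## 5 Conclusion

The hardness of inverse LP with interval right-hand sides comes down to formula (4): the optimal value of a linear program can count satisfied clauses. This gives the theorem of Černý and Hladík directly from SAT, in the strong sense, and with a finite optimum in every scenario. The same construction shows hardness of meeting the demand with error less than one. After a known transformation, it also covers interval objective functions over possibly unbounded feasible sets.
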